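\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,hyperref}

\newcommand{\X}{{\bf X}}
\newcommand{\hX}{\hat{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\W}{{\bf W}}
\newcommand{\G}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bR}{{\bf R}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\g}{{\bf g}}
\newcommand{\p}{{\bf p}}
\newcommand{\s}{{\bf s}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\br}{{\bf r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Accelerated Optimization Methods that Read\\ a Vanishing Fraction of the Data per Iteration}
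\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an $n\times d$ data matrix does not fit in memory, accelerated methods for $L_1$-regularized loss read it on the order of $1/\sqrt\epsilon$ times to reach accuracy $\epsilon$. Since the number of gradients cannot be reduced, this cost appears to be optimal. We show that it is not. One pass suffices to build a table of $o(nd)$ \emph{bits} with which any product with the matrix or its transpose can be approximated by reading $o(nd)$ entries. From this we obtain, for every smooth convex loss, an algorithm with the $O(1/T^2)$ guarantee of FISTA that reads $O(nd\,(1+T/\ln^{\alpha}N))$ entries, where $N=\min\{n,d\}$ and $\alpha<1$ is arbitrary. For $T\le\ln^\alpha N$ it reads only $(1+o(1))\,nd$ entries in total. We also prove that, for each fixed $T$, any algorithm with $o(nd)$ bits of memory whose access pattern does not depend on the data needs $\Omega(ndT)$ reads for the same guarantee.
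\end{abstract}

\section{Introduction}
Training a sparse linear predictor amounts to solving
$$\min_{\w\in\R^d}F(\w)=f(\w)+\lambda\|\w\|_1,\qquad f(\w)=\sum_{i=1}^n\ell(\x_i^T\w,y_i),$$
where the loss $\ell$ is convex in its first argument, with second derivative at most $\beta$. The Lasso and sparse logistic regression are the standard cases. The examples $\x_i^T$ form the rows of a matrix $\X$ whose columns are normalized to unit length, and $\rho$ denotes the spectral radius of $\X^T\X$.

Luo, Haffner and Paiement \cite{LHP} compare accelerated methods for this problem by their total cost. On dense data, and for a fixed initial distance to the optimum, FISTA \cite{BT} reads $O(nd\sqrt{\rho\beta/\epsilon})$ entries of $\X$. Accelerated coordinate descent \cite{Nes12,LS,FR}, including their accelerated Shotgun, reads $O(nd\sqrt{\beta/\epsilon})$. Both bounds are the size of the data times a number of passes that grows as $\epsilon$ decreases.

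One way to do better would be to use fewer gradients. Oracle lower bounds rule this out \cite{NY,WS}, even for least squares and for randomized algorithms that multiply by $\X$ and $\X^T$ \cite{BHSW,DEM}.

Another way would be to remember the data. However, a low precision copy of $\X$ takes at least $nd$ bits, and a Gram matrix or a full preconditioner takes $d^2$ numbers. When $n$ and $d$ are comparable and the memory is $o(nd)$ bits, neither is available, and a single sweep over the examples is provably insufficient \cite{DKS}. Sharan, Sidford and Valiant \cite{SSV} asked how memory and accuracy trade off against the number of accesses to read-only data, charging for each example that is loaded. A natural guess is that with much less than one bit of memory per entry, each gradient costs a pass, so that the bounds above cannot be improved.

In this work we show that this guess is false when entries can be read individually. Let $N=\min\{n,d\}$. We first construct a table of $o(nd)$ bits with which a matrix-vector product costs a fraction $1/\ln^\alpha N$ of a pass, for any fixed $\alpha<1$ (Theorem \ref{thm:mv}). The Four Russians method \cite{ADKF,Wil} gives a comparable saving, but its tables are larger than the matrix. Small tables are known over the Boolean semiring \cite{LW,CKL}, where they rely on large all-zero submatrices. To our knowledge none were known for ordinary sums.

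We then use the table to accelerate $\ln^\alpha N$ iterations at a time. This gives our main result, Theorem \ref{thm:main}: the guarantee of $T$ iterations of FISTA with $O(nd(1+T/\ln^\alpha N))$ reads. In particular, for fixed $\rho$, $\beta$, $\epsilon$ and initial distance, \emph{$1+o(1)$ passes' worth of reads suffice}. We finally show that for algorithms whose access pattern is independent of the data, which include all those studied in \cite{LHP}, the bound $nd\sqrt{\beta/\epsilon}$ is optimal at fixed accuracy (Theorem \ref{thm:lb}).

These results concern access to the data, and they are asymptotic. Our algorithm does more arithmetic than FISTA, by a factor $N^{o(1)}$, and is not meant as a practical method.

\section{Matrix-Vector Products: A Small Coded Table}
\label{sec:mv}
A \emph{read} returns one entry of $\X$. The labels and the loss are freely available. As usual, iterates are vectors of real numbers in exact arithmetic, and we count these numbers separately from stored bits. We assume $nd\le N^{O(1)}$, take $N$ sufficiently large, and write $\Lambda=\ln N$.

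Two rows and two possible queries $\q,\q'$ already show the idea. Store the single number $\x_1^T\q+\x_2^T\q'$. To multiply both rows by $\q$, read only $\x_2$ and subtract $\x_2^T\q'$ from the stored number. To multiply both by $\q'$, read only $\x_1$. This cancellation is the basis of coded caching \cite{MN}, with queries in the role of users.

We need it for very many queries and not too many rows. Such schemes correspond to graphs with many large induced matchings \cite{STD}. Our addresses adapt the construction of these graphs from nearly orthogonal directions, due to Fischer et al.\ \cite{FLN} and developed in \cite{GKK,Kap}.

Let $\Q\subset\mathbb Z^b$ be a set of $K\ge2$ queries, let $k\ge2$, and put $m=k\lceil4k\ln K\rceil$. Choose vectors $\ba_\q\in\{\pm1\}^m$, $\q\in\Q$, such that
\begin{equation}\label{eq:orth}
|\ba_\q^T\ba_{\q'}|\le m/k\qquad\text{for }\q\ne\q'.
\end{equation}
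A greedy choice works, since by Hoeffding's inequality each chosen vector excludes at most a fraction $2\exp(-m/(2k^2))\le2/K^2$ of the cube.

A \emph{tile} is an integer matrix $\Z$ with $b$ columns and $M=(2m)^{mk}$ rows. We index its rows $\Z_e$ by tuples $e=(e_1,\dots,e_k)$ with $e_l\in\mathbb Z_{2m}^m$. Inner products with the $e_l$ are taken modulo $2m$. Given $\q$ and $e$, let $s_l=0$ if $\ba_\q^Te_l\in\{0,\dots,m-1\}$, and $s_l=1$ otherwise. Define an address and a set of rows by
\begin{align*}
\phi_\q(e)&=(e_1+s_1\ba_\q,\ \dots,\ e_k+s_k\ba_\q;\ s_1,\dots,s_k),\\
S_\q&=\{e:\ \ba_\q^Te_l\in\{-m/k,\dots,m-1+m/k\}\text{ for all }l\}.
\end{align*}

\begin{framed}
\noindent\textbf{Algorithm 1: Coded Product for One Tile}\\[2pt]
\textbf{Input:} tile $\Z$, query set $\Q$, modulus $J$. All sums are modulo $J$.\\[2pt]
\textbf{Build.} For every address $U$, store $Y[U]=\sum_{(\q,e):\,\phi_\q(e)=U}\Z_e\q$.\\[2pt]
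\textbf{Query $\q$.} Read the rows in $S_\q$. For every $e$, output
$$Y[\phi_\q(e)]-\sum_{\q'\ne\q}\ \sum_{e'\in S_\q:\ \phi_{\q'}(e')=\phi_\q(e)}\Z_{e'}\q'.$$
\end{framed}

\begin{lemma}\label{lem:tile}
The table in Algorithm 1 has $2^kM$ cells. Every query $\q\in\Q$ reads at most $8\cdot2^{-k}M$ rows and outputs $\Z\q$ modulo $J$.
\end{lemma}
\begin{proof}
There are $2^kM$ addresses. For uniformly random $e$, the residues $\ba_\q^Te_l$ are independent and uniform, so $|S_\q|/M=(\frac12+\frac1k)^k\le8\cdot2^{-k}$.

The map $\phi_\q$ is injective, because the address records the bits $s_l$. Hence $Y[\phi_\q(e)]$ is $\Z_e\q$ plus terms $\Z_{e'}\q'$ with $\q'\ne\q$ and $\phi_{\q'}(e')=\phi_\q(e)$. It remains to show that each such $e'$ lies in $S_\q$. Since $\ba_\q^T\ba_\q=m$, the choice of $s_l$ gives $\ba_\q^T(e_l+s_l\ba_\q)\in\{0,\dots,m-1\}$. Equality of the addresses gives $e'_l=(e_l+s_l\ba_\q)-s_l\ba_{\q'}$. By Eq.~\eqref{eq:orth}, the last term changes the inner product with $\ba_\q$ by at most $m/k$.
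\end{proof}

The table has $2^k$ cells per row, however large $K$ is. It is therefore much smaller than the tile once $b$ is much larger than $2^k$, and we can still let $\Q$ contain all vectors of length $b$ over a small alphabet.

To handle real data we round it. We use the following standard bound \cite[Theorem 4.4.5]{Ver}: if an $n\times d$ matrix $\bE$ has independent mean zero entries bounded by $\Delta$, then for an absolute constant $C$ and all $t>0$,
\begin{equation}\label{eq:norm}
\Pr\big[\|\bE\|>C\Delta(\sqrt n+\sqrt d+t)\big]\le2\exp(-t^2).
\end{equation}
Put $\xi=\Lambda^{-5}$, and call an integer vector \emph{short} if the mean of its squared entries is at most $4/\xi^2$.

\begin{theorem}\label{thm:mv}
Fix $\alpha\in(0,1)$. Using $O(\Lambda)$ random numbers and one pass over $\X$, in any order, one can build a data structure of $nd/\Lambda^{1-\alpha-o(1)}$ bits for a matrix $\hX$ with the following properties.
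\begin{enumerate}
\item With probability at least $1-1/N$, we have $\|\X-\hX\|\le\xi\sqrt{d/N}$.
\item For every short $\q$ of the appropriate length, $\hX\q$ or $\hX^T\q$ can be computed exactly with $O(nd/(\Lambda^\alpha\ln\Lambda))$ reads.
\end{enumerate}
The pass and each product take $nd\,N^{o(1)}$ arithmetic operations and $O(n+d)$ further numbers.
\end{theorem}
\begin{proof}
\emph{Rounding.} Let $\Delta=\xi/(C_1\sqrt n)$ for a large constant $C_1$, and let $r=\lceil\Lambda\rceil$. Draw a polynomial $\pi$ of degree less than $2r$ with independent uniform coefficients in $[0,1)$. Set
$$\theta_{ij}=\pi(id+j)\bmod1,\qquad \hat X_{ij}=\Delta\lfloor X_{ij}/\Delta+\theta_{ij}\rfloor .$$
Thus $\hat X_{ij}$ can be recomputed whenever $X_{ij}$ is read. Any $2r$ of the $\theta_{ij}$ are independent and uniform, since a nonsingular integer matrix (here a Vandermonde matrix) preserves the uniform distribution on the torus.

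The entries of $\bE=\hX-\X$ have mean zero and are bounded by $\Delta$. The value of $\E\tr(\bE^T\bE)^r$ is the same as under full independence. Integrating Eq.~\eqref{eq:norm} for the fully independent matrix gives
$$\E\|\bE\|^{2r}\le\E\tr(\bE^T\bE)^r\le N\big(C'\Delta\sqrt{n+d}\big)^{2r}$$
for an absolute constant $C'$. By Markov's inequality, $\|\bE\|\le3C'\Delta\sqrt{n+d}$ with probability at least $1-1/N$. Since $(n+d)/n\le2d/N$, the first claim holds with $C_1=5C'$.

\emph{Large entries.} Let $L=\lceil\Lambda^7\rceil$. Write $\hX/\Delta=\Z+\Z'$, where $\Z'$ holds the entries of absolute value above $L$. Each of these has $|X_{ij}|\ge L\Delta$, so there are at most $\|\X\|_F^2/(L\Delta)^2=O(nd/\Lambda^4)$ of them. We store them in a list, at $O(\Lambda)$ bits each.

\emph{Tiles.} Choose
$$k=\lceil\log_2(\Lambda^\alpha\ln\Lambda)\rceil,\quad b=\lfloor\Lambda/\ln^6\Lambda\rfloor,\quad \Q=\{-L,\dots,L\}^b,\quad J=2bL^2+1.$$
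Then $\ln K=O(\Lambda/\ln^5\Lambda)$, $m=O(\Lambda/\ln^3\Lambda)$, and $\ln M=mk\ln(2m)=O(\Lambda/\ln\Lambda)$. So $K$, $2^m$ and $M$ are all $N^{o(1)}$. Cut $\Z$ into $M\times b$ tiles, padding with zeros. There are $O(nd/(Mb))$ tiles. Build the table of each, and do the same for $\Z^T$. The total size is
$$O(nd\,2^k\ln J/b)=O(nd\,\Lambda^{\alpha-1}\ln^8\Lambda)\text{ bits}.$$
The tables are linear in $\Z$. Each entry can thus be added to its $O(K)$ cells when it is read, in any order.

\emph{Products.} A short $\q\in\mathbb Z^d$ has at most $4d/(\xi L)^2\le4d/\Lambda^4$ coordinates of absolute value above $L$. We read the corresponding columns in full, and then replace these coordinates by zero. The restriction of the remaining vector to each tile lies in $\Q$. Its products with the rows of the tile lie in $[-bL^2,bL^2]$, so Lemma \ref{lem:tile} recovers them exactly, with $O(2^{-k}nd)$ reads over all tiles. Adding the pieces gives $\Z\q$, and the list gives $\Z'\q$. The transpose is treated in the same way. Decoding a tile takes $N^{o(1)}$ operations and space.
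\end{proof}

Only the first claim involves randomness. Once it holds, all queries are answered correctly, even if they depend on earlier answers.

\textbf{Finite Fields.} No rounding is needed over $\mathbb F_2$, where the construction has a consequence of independent interest.

\begin{corollary}
Fix $\alpha\in(0,1)$. For $\X\in\mathbb F_2^{n\times n}$, storing $r=n^2/(\ln n)^{1-\alpha-o(1)}$ fixed parities of its entries allows any product $\X\q$ to be computed with $t=O(n^2/\ln^\alpha n)$ reads. Consequently, there is a subspace of dimension at most $r$ that comes within Hamming distance $t$ of every rank one matrix.
\end{corollary}
\begin{proof}
Use the tiles above with $\Q=\{0,1\}^b$ and $J=2$. Decoding is linear, so the functional $\X\mapsto\bu^T\X\q$ is a sum of stored parities and at most $t$ entries.
\end{proof}

The lower bounds we know for this problem have the form $rt=\tilde\Omega(n^3)$ for $n\le r\le n^2/4$ \cite{CKL,RR}. Ramamoorthy and Rashtchian \cite{RR} relate them to the rigidity of the set of rank one matrices. The corollary shows that both parameters can be $o(n^2)$ at the same time.

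\section{Gradient Descent: Many Iterations per Pass}
\label{sec:gd}
The products of Theorem \ref{thm:mv} have only $O(\ln\ln N)$ bits of precision, and accelerated methods accumulate gradient errors \cite{DGN}. We therefore work in rounds of $B=\lceil\Lambda^\alpha\rceil$ iterations. A \emph{draft} of the round uses the table to predict where gradients will be needed. One pass computes the exact gradients at all of these points, and the round is then \emph{replayed} with them. The errors of the table now only displace the points of evaluation, which has a second order effect. As in low precision variance reduction \cite{HALP}, we apply the table only to differences from anchor points at which the gradient is known.

We use the form of acceleration from \cite{AT,Tseng}, in a norm $\|\w\|_\bH^2=\w^T\bH\w$ with dual norm $\|\cdot\|_*$. Let $\eta_t=t/(8\beta)$ and $A_t=\eta_1+\dots+\eta_t=t(t+1)/(16\beta)$, so that $\beta\eta_t^2/A_t\le1/4$. Starting from $\z_0=\w_0$, iteration $t$ with a vector $\g_t$ is
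\begin{equation}\label{eq:step}
\begin{aligned}
\bu_t&=(A_{t-1}\w_{t-1}+\eta_t\z_{t-1})/A_t,\\
\z_t&=\arg\min_\z\ \eta_t\big(\g_t^T\z+\lambda\|\z\|_1\big)+\tfrac12\|\z-\z_{t-1}\|_\bH^2,\\
\w_t&=(A_{t-1}\w_{t-1}+\eta_t\z_t)/A_t.
\end{aligned}
\end{equation}
The standard method takes $\g_t=\nabla f(\bu_t)$. There are two options for the norm.
\begin{itemize}
\item Option 1: $\bH=h{\bf I}$ for a known $h\ge\rho$, such as the sparsity measure $\bar\kappa$ of \cite{LHP}. The minimization in Eq.~\eqref{eq:step} is then soft thresholding.
\item Option 2: $\bH={\bf C}^T{\bf C}+h{\bf I}$ with $h=d/N'$ and $N'=\lceil N/\Lambda^{3/2}\rceil$. Here ${\bf C}\in\R^{N'\times d}$ is the Frequent Directions sketch \cite{GLPW}. It is computed in one pass over the rows using $O(N'd)$ numbers, and satisfies $0\preceq\X^T\X-{\bf C}^T{\bf C}\preceq(\|\X\|_F^2/N'){\bf I}$.
\end{itemize}
Since $\|\X\|_F^2=d$ and $\rho\ge d/N$, both options satisfy
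\begin{equation}\label{eq:H}
\bH\succeq\X^T\X,\qquad\bH\succeq h{\bf I},\qquad h\ge d/N,\qquad\tr\bH\le2hd.
\end{equation}

We also need to round queries. For $\bv\in\R^d$, round each coordinate up or down to a multiple of $\tau=\xi\|\bv\|_2/\sqrt d$. Independent unbiased rounding has expected squared $\bH$-error at most $\tau^2\tr\bH/4\le\xi^2\|\bv\|_\bH^2$. The method of conditional expectations therefore finds a rounding $[\bv]$ with $\|\bv-[\bv]\|_\bH\le\xi\|\bv\|_\bH$. For $\br\in\R^n$, let $[\br]$ be the nearest rounding to multiples of $\xi\|\br\|_2/\sqrt n$, so that $\|\br-[\br]\|_2\le\xi\|\br\|_2$. In both cases $[{\bf0}]={\bf0}$, and the result is a multiple of a short vector. Finally, write $\mathcal L(\s)=\sum_i\ell(s_i,y_i)$, so that $\nabla f(\w)=\X^T\nabla\mathcal L(\X\w)$.

\begin{framed}
\noindent\textbf{Algorithm 2: Coded Accelerated Gradient Descent}\\[2pt]
\textbf{Input:} normalized $\X$, parameters $\beta,\lambda,\alpha$, starting point $\w_0$, number of iterations $T$.\\[2pt]
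\textbf{for} $s=0,B,2B,\dots$ \textbf{do}, with $t$ ranging over $s<t\le\min\{s+B,T\}$:
\begin{enumerate}
\item \emph{Anchor.} In one pass compute $\X\bar\bu_t$ and $\nabla f(\bar\bu_t)$ for all $t$, where $\bar\bu_t=(A_s\w_s+(A_t-A_s)\z_s)/A_t$. If $s=0$, use the same pass to build $\bH$ and the data structure of Theorem \ref{thm:mv}.
\item \emph{Draft.} From $(\w_s,\z_s)$, run Eq.~\eqref{eq:step} to get $\tilde\bu_t,\tilde\z_t,\tilde\w_t$, using
$$\tilde\g_t=\nabla f(\bar\bu_t)+\hX^T[\br_t],\qquad \br_t=\nabla\mathcal L\big(\X\bar\bu_t+\hX[\tilde\bu_t-\bar\bu_t]\big)-\nabla\mathcal L(\X\bar\bu_t).$$
If $s+B\ge T$, \textbf{return} $\tilde\w_T$.
\item \emph{Replay.} In one pass compute $\g_t=\nabla f(\tilde\bu_t)$ for all $t$. From $(\w_s,\z_s)$, run Eq.~\eqref{eq:step} with these vectors to get $\bu_t,\z_t,\w_t$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:step}
Let $\w^*$ minimize $F$, and put $\Phi_t=A_t(F(\w_t)-F(\w^*))+\frac12\|\z_t-\w^*\|_\bH^2$. For any $\g_t$ and any point $\p$, the iteration \eqref{eq:step} satisfies
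$$\Phi_t\le\Phi_{t-1}-\tfrac14\|\z_t-\z_{t-1}\|_\bH^2+\beta A_t\|\bu_t-\p\|_\bH^2+\eta_t(\g_t-\nabla f(\p))^T(\w^*-\z_t).$$
\end{lemma}
\begin{proof}
The function $F_\p(\w)=f(\p)+\nabla f(\p)^T(\w-\p)+\lambda\|\w\|_1$ is convex, and $F_\p(\w)\le F(\w)\le F_\p(\w)+\frac\beta2\|\w-\p\|_\bH^2$. We have $\frac12\|\w_t-\p\|_\bH^2\le\|\w_t-\bu_t\|_\bH^2+\|\bu_t-\p\|_\bH^2$ and $\w_t-\bu_t=\eta_t(\z_t-\z_{t-1})/A_t$. Therefore
$$A_tF(\w_t)\le A_{t-1}F(\w_{t-1})+\eta_tF_\p(\z_t)+\tfrac14\|\z_t-\z_{t-1}\|_\bH^2+\beta A_t\|\bu_t-\p\|_\bH^2 .$$
The objective that defines $\z_t$ is $1$-strongly convex in $\|\cdot\|_\bH$. Comparing its values at $\z_t$ and $\w^*$ gives
\begin{align*}
\eta_t\big(F_\p(\z_t)-F_\p(\w^*)\big)\le{}&\tfrac12\|\z_{t-1}-\w^*\|_\bH^2-\tfrac12\|\z_t-\w^*\|_\bH^2-\tfrac12\|\z_t-\z_{t-1}\|_\bH^2\\
&+\eta_t(\g_t-\nabla f(\p))^T(\w^*-\z_t).
\end{align*}
Add the two inequalities and use $F_\p(\w^*)\le F(\w^*)$.
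\end{proof}

\begin{theorem}\label{thm:main}
Let $\w^*$ minimize $F$, and fix $\alpha\in(0,1)$. With probability at least $1-1/N$, for every $T\ge1$ the output of Algorithm 2 satisfies
\begin{equation}\label{eq:rate}
F(\tilde\w_T)-F(\w^*)\le\frac{11\,\beta\,\|\w_0-\w^*\|_\bH^2}{T^2}.
\end{equation}
The number of reads is at most $(1+o(1))\,(2\lceil T/B\rceil-1)\,nd$, where $B=\lceil\ln^\alpha N\rceil$. Apart from the sketch in Option 2, the memory is $nd/(\ln N)^{1-\alpha-o(1)}$ bits and $O(B(n+d))$ numbers. The $o(1)$ terms do not depend on $T$, the data or the loss.
\end{theorem}
\begin{proof}
One pass over the rows evaluates $\X\bu$ and $\nabla f(\bu)$ at $B$ given points simultaneously. The algorithm makes $2\lceil T/B\rceil-1$ passes. Each draft makes at most $2B$ products, at a total cost of $O(nd/\ln\Lambda)$ reads. This gives the bounds on reads and memory. From now on, assume $\|\X-\hX\|\le\xi\sqrt{d/N}$.

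\emph{Error of a draft gradient.} As operators from $\|\cdot\|_\bH$ to $\|\cdot\|_2$, the matrices $\X$ and $\X-\hX$ have norms at most $1$ and $\xi$, by Eq.~\eqref{eq:H}. Hence
$$\|\hX[\bv]-\X\bv\|_2\le3\xi\|\bv\|_\bH,\qquad\|\hX^T[\br]-\X^T\br\|_*\le3\xi\|\br\|_2 .$$
Let $\bv=\tilde\bu_t-\bar\bu_t$. Since $\nabla\mathcal L$ is $\beta$-Lipschitz, $\br_t$ is within $3\xi\beta\|\bv\|_\bH$ of $\nabla\mathcal L(\X\tilde\bu_t)-\nabla\mathcal L(\X\bar\bu_t)$, and $\|\br_t\|_2\le2\beta\|\bv\|_\bH$. As $9\xi\le B^{-4}$, we obtain
\begin{equation}\label{eq:err}
\|\tilde\g_t-\nabla f(\tilde\bu_t)\|_*\le9\xi\beta\|\bv\|_\bH\le B^{-4}\beta\|\tilde\bu_t-\bar\bu_t\|_\bH .
\end{equation}

Within a round, $A_t\bu_t=A_s\w_s+\sum_{j=s+1}^{t-1}\eta_j\z_j+\eta_t\z_{t-1}$. So if two sequences $\z_j,\z'_j$ start from the same state, the corresponding points satisfy
\begin{equation}\label{eq:diff}
\|\bu_t-\bu'_t\|_\bH\le\frac{B\eta_t}{A_t}\max_j\|\z_j-\z'_j\|_\bH ,
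\end{equation}
where maxima run over the round. The anchors correspond to the constant sequence $\z'_j=\z_s$. Put $\tilde D=\max_j\|\tilde\z_j-\z_s\|_\bH$. Eqs.~\eqref{eq:err} and \eqref{eq:diff} give
\begin{equation}\label{eq:err2}
\eta_t\|\tilde\g_t-\nabla f(\tilde\bu_t)\|_*\le\tilde D/(4B^3).
\end{equation}

\emph{A replayed round does not increase $\Phi$.} Put $D=\max_j\|\z_j-\z_s\|_\bH$. Proximal maps are nonexpansive, so summing Eq.~\eqref{eq:err2} gives $\|\z_j-\tilde\z_j\|_\bH\le\tilde D/(4B^2)$ for all $j$ in the round. It follows that $\tilde D\le4D/3$, and then that $\|\z_j-\tilde\z_j\|_\bH\le D/(3B^2)$. By Eq.~\eqref{eq:diff} and the Cauchy--Schwarz inequality,
$$\sum_t\beta A_t\|\bu_t-\tilde\bu_t\|_\bH^2\le B\cdot\frac{B^2}4\cdot\frac{D^2}{9B^4}\le\frac{D^2}{4B}\le\frac14\sum_t\|\z_t-\z_{t-1}\|_\bH^2 .$$
Apply Lemma \ref{lem:step} to the replay with $\p=\tilde\bu_t$. Its last term vanishes, and summing gives $\Phi_{s+B}\le\Phi_s$.

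\emph{The last draft.} Let $\Psi$ be the largest value of the potential along the last draft, including its initial value $\Phi_s$. Then $\|\tilde\z_t-\w^*\|_\bH\le\sqrt{2\Psi}$ and $\tilde D\le2\sqrt{2\Psi}$. Apply Lemma \ref{lem:step} to the draft with $\p=\tilde\bu_t$, and use Eq.~\eqref{eq:err2}:
$$\Psi\le\Phi_s+B\cdot\frac{\tilde D}{4B^3}\sqrt{2\Psi}\le\Phi_0+\frac{\Psi}{B^2}.$$
Since $B\ge2$, we get $\Psi\le\frac23\|\w_0-\w^*\|_\bH^2$. Dividing by $A_T\ge T^2/(16\beta)$ proves Eq.~\eqref{eq:rate}.
\end{proof}

We now compare this with the methods of \cite{LHP}. With Option 1 and $h=\rho$, Eq.~\eqref{eq:rate} is the guarantee of FISTA up to a constant. Accuracy $\epsilon$ therefore costs
$$O\Big(nd+\frac{nd}{\ln^\alpha N}\sqrt{\rho\beta/\epsilon}\;\|\w_0-\w^*\|_2\Big)$$
reads. If $T\le B$, there is no replay and the total is $(1+o(1))nd$.

The advantage of coordinate descent is that its cost does not involve $\rho$, and Option 2 recovers this for the Lasso. There $\|\X(\w_0-\w^*)\|_2^2\le2(F(\w_0)-F(\w^*))$. Put $R=F(\w_0)-F(\w^*)+\|\w_0-\w^*\|_2^2$, so that $\|\w_0-\w^*\|_\bH^2\le2hR$. If $d=O(n)$, then $h=O(\Lambda^{3/2})$, and Algorithm 2 makes
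$$O\big(nd+nd\,\Lambda^{3/4-\alpha}\sqrt{R/\epsilon}\big)$$
reads for every $\rho$. For $\alpha>3/4$, the second term is asymptotically smaller than the bound $O(nd\sqrt{R/\epsilon})$ of accelerated proximal coordinate descent \cite{FR}. The sketch has $O(nd/\Lambda^{3/2})$ numbers, which is $o(nd)$ bits at logarithmic word length.

\textbf{Cost of the Implementation.}
1) Tiles are built and decoded independently of one another, so the work can be divided over features or over examples.
2) With Option 1 an iteration takes $nd\,N^{o(1)}$ arithmetic operations. The saving in reads is a saving in time when a read costs $N^{\Omega(1)}$ operations, as it can when the entries are values of an expensive kernel that are generated on demand. Option 2 also solves a Lasso problem on the sketch in each iteration.
3) For the square loss with $\lambda=0$, block Krylov methods with blocks of size $d/\operatorname{polylog}N$ terminate after $\operatorname{polylog}N$ passes in exact arithmetic. In that special case our gain is confined to moderate $T$.

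\section{Fixed Access Patterns: A Lower Bound}
\label{sec:lb}
Algorithm 2 decides which entries to read from its current iterate. We show that this is essential. Call an algorithm \emph{oblivious} if the sequence of positions it reads, which may be random, is independent of $\X$. Full gradient methods and cyclic or uniformly sampled coordinate and stochastic gradient methods are oblivious. An algorithm has $S$ bits of memory if all that it carries from one read to the next, apart from its random coins and a clock, fits in $S$ bits. Its output is a function of the final memory contents and the coins. Computation is unrestricted.

The proof cuts the execution into segments, as in lower bounds for branching programs \cite{AM,BSSV}. It then combines color coding \cite{AYZ} with an induction in the style of pointer chasing \cite{NW}. We write $P_U$ for the orthogonal projection onto a subspace $U$, and all vector norms are Euclidean.

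\begin{lemma}\label{lem:sub}
Let $\G$ be a $d\times d$ matrix with independent entries, each either identically zero or uniform on $\pm d^{-1/2}$. Condition on an event of probability at least $\exp(-\zeta d^2)$. Then there is a subspace $V$ with $\dim V\le6\sqrt\zeta\,d$ such that, under the conditional law, $\E\|P_U\G\z\|\le2\zeta^{1/4}\|\z\|$ for all $\z\perp V$ and all $U$ with $\dim U\le\zeta d$.
\end{lemma}
\begin{proof}
Take a maximal orthonormal family $\z_1,\dots,\z_r$ of vectors that violate the inequality, with subspaces $U_1,\dots,U_r$, and let $V$ be its span. The unit sphere of $U_j$ has a $\frac12$-net of size at most $5^{\zeta d}$. Thus $r\zeta^{1/4}\le\E\max\sum_j\bu_j^T\G\z_j$, where each $\bu_j$ ranges over its net. Before conditioning, each of these sums is subgaussian with variance proxy $r/d$. Conditioning multiplies exponential moments by at most $\exp(\zeta d^2)$. The usual bound on a maximum therefore gives
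$$r\zeta^{1/4}\le\sqrt{2(r/d)(r\zeta d\ln5+\zeta d^2)}\le\sqrt{6r\zeta d}.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:lb}
There are absolute constants $c_0,c_1>0$ with the following property. For every integer $p\ge1$ there are random least squares problems with $n=2d$, $\lambda=0$, normalized $\X$, and $\rho\le c_1$ with probability $1-o(1)$ as $d\to\infty$, on which no oblivious algorithm with $o(nd)$ bits of memory and $p\,nd$ reads achieves
\begin{equation}\label{eq:succ}
F(\w)-F(\w^*)\le c_0\|\w^*\|^2/p^2
\end{equation}
with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Let $I=10^6p$, $\theta=1-1/I$ and $\mu=\theta+1/\theta-2\in[I^{-2},1]$. Let $\W$ be uniform on $\{\pm d^{-1/2}\}^{d\times d}$, and let $\y_0$ have all entries $d^{-1/2}$. Stack $\W$ on $\sqrt\mu\,{\bf I}$ and $\y_0$ on ${\bf0}$, and divide both by $\sqrt{1+\mu}$ to obtain $\X$ and $\y$. The bound on $\rho$ follows from Eq.~\eqref{eq:norm}. The minimizer of $F(\w)=\frac12\|\X\w-\y\|^2$ is $\w^*=(\W^T\W+\mu{\bf I})^{-1}\W^T\y_0$, and $\|\w^*\|\le I$. Since $F$ is $1/(2I^2)$-strongly convex, Eq.~\eqref{eq:succ} with $c_0=10^{-17}$ implies $\|\w-\w^*\|\le\|\w^*\|/100$.

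\emph{The solution as a sum over paths.} View the entries of $\W$ as edges between rows and columns. Give a walk that starts at a row the weight $d^{-1/2}$ times the product of its entries. A set $\mathcal W$ of walks of length $l$ defines a vector, by adding the weights at each endpoint. Products over different edge sets are orthogonal. So this vector has mean square norm $|\mathcal W|/d^{l+1}$ if the walks are paths (no repeated vertex), and $O_l(|\mathcal W|/d^{l+1})$ if they have no repeated edge.

Let $\psi_l$ be the vector of all paths of length $l$. Multiplying it by $\W$ or $\W^T$ appends an edge. Edges to a new vertex give $\psi_{l+1}$. For $l\ge1$, going back along the last edge gives $(1-O(l/d))\psi_{l-1}$. The other edges give $O(ld^{l+1})$ walks of length $l+1$ with no repeated edge, which contribute $o(1)$ in $L^2$. Hence the vectors $\bv_i=\psi_{2i+1}$, with $\bv_{-1}={\bf0}$, satisfy
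$$\bv_0=\W^T\y_0,\qquad\E\,\bv_i^T\bv_j\to\delta_{ij},\qquad\W^T\W\bv_i=\bv_{i-1}+2\bv_i+\bv_{i+1}+o(1)\ \text{ in }L^2.$$
Consequently, $\W^T\W+\mu{\bf I}$ maps $\sum_{i\le j}(-1)^i\theta^{i+1}\bv_i$ to within $2\theta^j+o(1)$ of $\bv_0$ in $L^2$. Its inverse has norm at most $1/\mu$. Letting $d\to\infty$ and then $j\to\infty$ gives $\E\,\bv_i^T\w^*\to(-1)^i\theta^{i+1}$ and $\E\|\w^*\|^2\to\theta^2/(1-\theta^2)<I$. The test vector $\nu=I^{-1/2}\sum_{i=I}^{2I-1}(-1)^i\bv_i$ thus satisfies
\begin{equation}\label{eq:test}
\E\|\nu\|^2\le1,\qquad\E\,\nu^T\w^*\ge\sqrt I\,\theta^{2I}-o(1)\ge\sqrt I/8-o(1).
\end{equation}

\emph{Most paths are good.} Fix the coins. Cut the execution into $P=5p$ phases of at most $d^2/2$ reads. Cut each phase into $P'=10^6I^2P$ segments of at most $d^2/P'$ reads. The \emph{type} of an entry is the set of segments that read it. For $I\le i<2I$, a path of length $2i+1$ has edges $e_0,\dots,e_i$ that lead from a row to a column. Call the path \emph{good} if their types are pairwise disjoint and there are $j_1<\dots<j_P$ such that $e_{j_t}$ is not read in phase $t$. This depends only on the sequence of types.

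In a uniformly random walk, the $e_j$ are independent and uniform. Two of them share a segment with probability at most $P/P'$. If the $j_t$ are chosen greedily, the expected number of edges needed is at most $2P$. So the fraction of walks that fail either condition is at most $4I^2P/P'+2P/I<10^{-4}$. Splitting the paths gives $\nu=\nu^{\rm good}+\nu^{\rm bad}$ with $\E\|\nu^{\rm bad}\|^2\le10^{-4}$.

\emph{The output is uncorrelated with the good paths.} Let $\bu=\w/\|\w\|$, or ${\bf0}$ if $\w={\bf0}$. We claim that $\E|\bu^T\nu^{\rm good}|\to0$. It suffices to treat one length $2i+1$ and one good sequence of types, since there are boundedly many.

Give every row and column an independent uniform label in $\{0,\dots,i\}$. Keep the walks whose successive rows, and whose successive columns, have labels $0,\dots,i$. Only paths are kept, each with the same probability $(i+1)^{-2i-2}$. So it suffices to treat the kept paths for a fixed labeling. Their vector is a product
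$$\G_i{\bf L}_i\G_{i-1}\cdots{\bf L}_1\G_0\y_0 .$$
Here $\G_j$ is $\W^T$ restricted to the entries of the $j$th type whose row and column have label $j$. Likewise ${\bf L}_j$ is $\W$ restricted to row label $j$ and column label $j-1$. The factors involve disjoint sets of entries, and their norms have bounded moments by Eq.~\eqref{eq:norm}.

Let $E_t$ be the set of entries of $\G_{j_t}$, and let $\s_t$ be the partial product up to and including this factor. Thus $\s_t=\G_{j_t}\bR_t\s_{t-1}$, where $\s_0=\y_0$ and $\bR_t$ collects the factors in between. Let $\Pi_t$ list the memory contents at the ends of all segments in phases $1,\dots,t$. It has at most $\sigma=PP'S=o(d^2)$ bits. We prove the following by induction on $t\ge1$.
\begin{quote}
If $U$ has dimension $o(d)$ and is a function of $\Pi_t$ and the entries outside $E_t$, then $\|P_U\s_t\|\to0$ in probability.
\end{quote}
Condition on $\Pi_{t-1}$ and the entries outside $E_t$. Phase $t$ does not read $E_t$, so this fixes $\Pi_t$, $U$ and $\bR_t\s_{t-1}$. For $t=1$ the matrix $\G_{j_1}$ is unconstrained, and $\E\|P_U\G_{j_1}\z\|^2\le\|\z\|^2\dim U/d$ proves the assertion.

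For $t>1$, the matrix $\G_{j_t}$ is uniform on the set $\Omega$ of its values for which the segments that read $E_t$ reproduce the transitions recorded in $\Pi_{t-1}$. Except with probability $1/d$, this set has measure at least $2^{-\sigma}/d$. In that case let $V$ be the subspace of Lemma \ref{lem:sub}, for a sequence $\zeta\to0$ large enough to cover this measure and $\dim U$. Otherwise let $V=\{{\bf0}\}$. Then
$$\|P_U\s_t\|\le\|P_U\G_{j_t}P_{V^\perp}\bR_t\s_{t-1}\|+\|\G_{j_t}\|\,\|\bR_t\|\,\|P_{\bR_t^TV}\s_{t-1}\| .$$
The first term tends to zero in probability by the lemma. Because the types are disjoint, no segment that reads $E_t$ reads $E_{t-1}$. Hence $\Omega$, and with it $\bR_t^TV$, is a function of $\Pi_{t-1}$ and the entries outside $E_{t-1}$. The second term therefore tends to zero by the induction hypothesis.

The whole product is $\bR\s_P$, where $\bR$ does not involve $E_P$. Taking $U$ to be the span of $\bR^T\bu$ gives $\bu^T\bR\s_P\to0$ in probability, and also in $L^1$ by the moment bounds. The argument applies to every sequence of coins and labelings, so the convergence is uniform in them. This proves the claim.

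\emph{Conclusion.} Suppose that the event $\mathcal E$ in Eq.~\eqref{eq:succ} has probability $1-o(1)$. By Eq.~\eqref{eq:test}, the bound $\|\w^*\|\le I$, and the Cauchy--Schwarz inequality,
$$\E[1_{\mathcal E}\,\nu^T\w]\ge\sqrt I/8-\sqrt I/100-o(1).$$
On the other hand, $\|\w\|\le2\|\w^*\|\le2I$ on $\mathcal E$, so
$$\E[1_{\mathcal E}\,\nu^T\w]\le2I\,\E|\bu^T\nu^{\rm good}|+2\,\E\big[\|\w^*\|\,\|\nu^{\rm bad}\|\big]\le\sqrt I/50+o(1).$$
This is a contradiction.
\end{proof}

On the same problems, Algorithm 2 with Option 1, $h=c_1$, $\w_0={\bf0}$ and $T=O(p)$ achieves Eq.~\eqref{eq:succ} with $(1+o(1))nd$ reads. It does so within the finite memory model of this section. Indeed, all that it retains about $\W$ is the data structure and $2T+1$ integer vectors, namely the unscaled products and $d\,\W^T\y_0$, and its real vectors can be recomputed from these. Adaptive access therefore saves an arbitrarily large factor over every oblivious method with $o(nd)$ bits of memory.

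\textbf{Limits of the Construction.}
Our tiles reserve a direction $\ba_\q$ for every query, which keeps their width, and hence the saving, below $\ln N$. We do not know whether a polynomial saving is possible, or whether any unbounded saving survives with $(nd)^{1-\Omega(1)}$ bits of memory. For sparse data, it remains open whether $nd$ can be replaced by the number of nonzero entries.

\end{document}
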